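# How much can forward Cox regression exaggerate an independent covariate? A sharp logarithmic law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward regression for Cox models, as developed by Hong, Zheng and Li, passes through working models that omit active covariates. Its theory assumes that the limiting coefficients of these models are bounded, and its order of entry has been suggested as a guide to importance. For independent covariates, the classical results point to attenuation. We determine how far the opposite can occur in the large-sample limit.

Suppose that the covariates are bounded, that censoring is independent of the covariates and the survival time, and that the event probability is $\pi$. Consider a covariate that is independent of all the others. In the limit of a small true coefficient, the largest factor by which a working model can multiply that coefficient is $\{1/2+o(1)\}\ln(1/\pi)$ as $\pi\to0$. The largest factor for its partial likelihood increment is the square of this. Three mutually independent covariates suffice to attain the constant $1/2$.

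For a coefficient of fixed size the factor is $O\{\ln(e/\pi)\}$, uniformly in the distribution and effects of the other covariates. This order is attained on the forward path. A balanced binary covariate with any fixed hazard ratio above one can enter second, with a fitted log hazard ratio and an increment per event both of order $\ln(1/\pi)$. In these examples the other covariates have hazard ratios that grow as powers of $1/\pi$.

**Keywords:** Forward selection, partial likelihood, least false value, omitted covariates, attenuation

## 1. Introduction

Survival studies with many candidate predictors often build a model one variable at a time. Following the work of Wang [1] on linear models, Hong, Zheng and Li [2] studied a forward procedure for the Cox model. It adds the variable with the largest increment in partial likelihood and stops by an extended Bayesian information criterion (EBIC). Related greedy procedures are analyzed in [3]. Until the last active variable has entered, the fitted models are generally misspecified, and their estimates converge to least false values [4, 5].

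The analysis in [2] shows that the least false coefficient of an independent noise variable is zero, and it bounds from below the increment that an active variable supplies. The matching upper bounds are left open. Condition (D) of [2] assumes that the least false values of all small working models are bounded in $l_1$-norm. The authors also suggest that the order of entry may indicate importance, which requires that a weak variable cannot produce a large increment. Both matters depend on how much a working model can exaggerate a covariate. We answer this question in the most favorable case, where that covariate is independent of the others.

In linear regression the population coefficient of such a covariate is the same in every submodel. For the Cox model, the literature points to attenuation.

- Gail, Wieand and Piantadosi [6] showed that omitting a balanced covariate causes bias. Struthers and Kalbfleisch [4] showed that the bias is toward zero when a single covariate is fitted.
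- Bretagnolle and Huber-Carol [7] obtained attenuation for several fitted covariates under a restriction on the length of follow-up.
- Henderson and Oman [8] derived attenuation factors by expanding around null effects.
- Kosorok, Lee and Fine [9] proved that the sign of an independent covariate's effect is preserved, and proved attenuation under a linearity condition on the covariate distribution.

See [10] for bias formulas and [11] for a recent account. To our knowledge, no published result bounds the exaggeration for arbitrary follow-up and arbitrary distributions and effects of the other covariates.

We show that such a bound exists, and that it depends on the rest of the model only through the event probability $\pi$. The results assume bounded covariates and censoring that is independent of the covariates and the survival time. First, the exaggeration is at most of order $\ln(e/\pi)$. For mutually independent covariates, this derives Condition (D) from the true model, with a bound linear in $\|\boldsymbol\beta_0\|_1$. Second, for weak effects the worst case is asymptotically $\tfrac12\ln(1/\pi)$. Third, exaggeration of logarithmic order occurs in models that forward regression actually visits, and it can reverse the order of importance by an unbounded margin. Independence is therefore not enough to extend the screening results of [2] to a guarantee about ranking.

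Section 2 defines the quantities of interest, and Section 3 states the results. Section 4 describes the extremal example, and Section 5 lists some open questions. The lemmas and proofs are in the appendix.

## 2. Working models in forward regression

Let $T$ and $C$ be the survival and censoring times, let $\delta=I(T\le C)$, and let $\mathbf X=(X_1,\dots,X_p)^\top$. The end of the study is included in $C$. The true model is
$$\lambda(t\mid\mathbf X)=\lambda_0(t)\exp(\boldsymbol\beta_0^\top\mathbf X). \tag{1}$$
Write $\pi=\Pr(\delta=1)$. In a sample of size $n$, let $d$ be the number of events and $\ell$ the log partial likelihood.

Forward regression starts from $S_0=\emptyset$. It obtains $S_{k+1}$ from $S_k$ by adding the variable that most increases the maximized $\ell$. It stops when twice this increment is less than $\ln d+2\eta\ln p$, where $\eta\ge0$ is fixed.

When $C$ is independent of $(T,\mathbf X)$, the population version of $\{\ell(\boldsymbol\beta)-\ell(\mathbf 0)\}/d$ is
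$$\mathcal L(\boldsymbol\beta)=\mathrm E\Big[\boldsymbol\beta^\top\mathbf X-\ln \mathrm E\big(e^{\boldsymbol\beta^\top\mathbf X}\mid T\ge t\big)\big|_{t=T}\ \Big|\ \delta=1\Big]. \tag{2}$$
The least false value $\boldsymbol\beta_S^*$ maximizes $\mathcal L$ among vectors supported on $S$. For $j\notin S$, let $\beta^*(j\mid S)$ be the $j$th coordinate of $\boldsymbol\beta^*_{S\cup\{j\}}$. The increment per event is
$$\Delta(j\mid S)=\mathcal L(\boldsymbol\beta^*_{S\cup\{j\}})-\mathcal L(\boldsymbol\beta_S^*).$$

We measure the importance of $X_j$ by $\Delta_0(j)=\Delta(j\mid\{1,\dots,p\}\setminus\{j\})$, the loss from deleting it from the correctly specified model. Shifting or rescaling a covariate changes neither the increments nor the ratio $\beta^*(j\mid S)/\beta_{0j}$.

## 3. Theoretical Properties

### 3.1. Regularity conditions

(C1) The vector $\mathbf X$ is bounded and has a nonsingular covariance matrix.

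(C2) The censoring time $C$ is independent of $(T,\mathbf X)$, and $\pi>0$. We allow $C=\infty$.

(C3) The covariate of interest $X_j$ is independent of the vector of the other covariates, with $\mathrm E(X_j)=0$, $\mathrm E(X_j^2)=1$ and $|X_j|\le K$.

Condition (C1) is qualitative: none of our constants depends on the bound or on the covariance matrix. Under (C1) and (C2), $\mathcal L$ is smooth and strictly concave. Moreover, for $\boldsymbol\beta\ne\mathbf 0$,
$$\lim_{r\to\infty}\mathcal L(r\boldsymbol\beta)/r=\mathrm E(\boldsymbol\beta^\top\mathbf X\mid\delta=1)-\operatorname{ess\,sup}\boldsymbol\beta^\top\mathbf X<0 .$$
Hence every $\boldsymbol\beta_S^*$ exists and is unique. Condition (C3) holds for a standardized randomized treatment. The other covariates may be dependent, and their number and effects are unrestricted.

### 3.2. Main results

**Theorem 1.** *Suppose that (C1)–(C3) hold and $j\notin S$. If $\beta_{0j}=0$, then $\beta^*(j\mid S)=\Delta(j\mid S)=0$. If $0<|\beta_{0j}|\le B$, then*
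$$0<\frac{\beta^*(j\mid S)}{\beta_{0j}}\le c_1\ln\frac e\pi,\qquad 
\Delta(j\mid S)\le c_1\min\Big\{|\beta_{0j}|\ln\frac e\pi,\ \beta_{0j}^2\ln^2\frac e\pi\Big\},$$
*where $c_1$ depends only on $K$ and $B$.*

The statements about zero and sign are known in related forms; see [9] and Lemma 2 of [2]. The contribution is the pair of upper bounds. Summing the first over the coordinates of a working model gives Condition (D) of [2].

**Corollary 1.** *Suppose that (C2) holds, that (C3) holds for every $j$, and that $\|\boldsymbol\beta_0\|_\infty\le B$. Then $\sup_S\|\boldsymbol\beta_S^*\|_1\le c_1\ln(e/\pi)\|\boldsymbol\beta_0\|_1$.*

The next theorem identifies the worst case for a weak effect, including the leading constant.

**Theorem 2.** *Suppose that (C1)–(C3) hold and $j\notin S$. Let $\beta_{0j}\to0$ with the rest of the model fixed, and let $\pi$ be the event probability at $\beta_{0j}=0$.*

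*(i) There is a number $a_S>0$ such that*
$$\frac{\beta^*(j\mid S)}{\beta_{0j}}\to a_S,\qquad \frac{\Delta(j\mid S)}{\Delta_0(j)}\to a_S^2 .$$

*(ii) For an absolute constant $c_2$,*
$$a_S\le\tfrac12\ln(1/\pi)+c_2\ln\ln(e^2/\pi).$$

*(iii) Let $a^*(\pi)$ be the supremum of $a_S$ over all sets $S$ and all such models with event probability $\pi$. Then*
$$\lim_{\pi\to0}\frac{a^*(\pi)}{\ln(1/\pi)}=\frac12 .$$
*The limit is unchanged if we allow only three mutually independent covariates, $|S|=1$, censoring at a fixed time, and one prescribed law for $X_j$ satisfying (C3).*

One might hope that the greedy rule avoids the unfavorable working models, or that exaggeration is confined to infinitesimal effects. Neither is true. In the following statement, covariates stand for their indices.

**Theorem 3.** *For every $\gamma>1$ there are an integer $k\ge2$ and a constant $c_3>0$ with the following property. For every sufficiently small $\pi$, there is a model (1) with event probability $\pi$, censoring at a fixed time, and mutually independent, finitely valued covariates $W,Z,U_1,\dots,U_k$. The covariate $Z$ is Bernoulli$(1/2)$ with hazard ratio $\gamma$, and:*

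*(i) $W$ uniquely maximizes $\Delta(\cdot\mid\emptyset)$, and $Z$ uniquely maximizes $\Delta(\cdot\mid\{W\})$;*

*(ii) both $\beta^*(Z\mid\{W\})$ and $\Delta(Z\mid\{W\})$ exceed $c_3\ln(1/\pi)$;*

*(iii) $\Delta_0(Z)\le(\ln\gamma)^2/8$, whereas $\Delta_0(U_i)>c_3\ln(1/\pi)$ for every $i$.*

Theorem 1, applied to $2Z-1$, shows that both orders in (ii) are the largest possible. By (iii), $Z$ enters ahead of covariates that are more important by an unbounded factor. The same behavior appears in large samples.

**Corollary 2.** *Fix a model from Theorem 3. Append inactive covariates that are independent symmetric signs, independent of everything else, so that there are $p$ covariates with $\ln p=o(n)$. Fix $\eta\ge0$. With probability tending to one as $n\to\infty$, forward regression with EBIC selects $W$ and then $Z$. At the second step, the estimated coefficient of $Z$ exceeds $c_3\ln(1/\pi)$ and the increment of $\ell$ exceeds $c_3d\ln(1/\pi)$.*

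Finally, the dependence of $c_1$ on $K$ cannot be removed. For a rare exposure, unbounded exaggeration needs no censoring.

**Theorem 4.** *For every $\gamma\in(0,1)$ and $M>1$, there is an uncensored model (1) with three mutually independent, finitely valued covariates $W,Z,U$ in which $Z\in\{0,1\}$ has hazard ratio $\gamma$, but $\exp\{\beta^*(Z\mid\{W\})\}<1/M$.*

## 4. The Extremal Example

All of the lower bounds come from one family of models.

**Example 1.** Fix $A>0$, $D>1$, $\kappa>0$, $\gamma\ge1$ and an integer $k\ge1$. Let $N$ be a large real number, put $\varepsilon=e^{-N}$, and take $\lambda_0\equiv1$. The covariates are mutually independent, with the following laws and effects.

| Covariate | Distribution | Factor in the hazard |
|---|---|---|
| $W\in\{0,1,D\}$ | $\Pr(W=1)=N\varepsilon,\ \Pr(W=D)=\varepsilon/N$ | $e^{2NW}$ |
| $Z\in\{0,1\}$ | $\Pr(Z=1)=1/2$ | $\gamma^Z$ |
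| $U_i\in\{0,1\},\ i\le k$ | $\Pr(U_i=1)=\varepsilon/k$ | $\{e^{2ND}/(\kappa N)\}^{U_i}$ |

All survivors are censored at
$$\tau=\frac{2Ae^{-2N}}{(1+\gamma)N}.$$

Write $\mathbf U=(U_1,\dots,U_k)$. Call an observed failure *early* if $W=0$ and exactly one $U_i$ equals one. Call it *late* if $W=1$ and $\mathbf U=\mathbf 0$. Almost all failures are of one of these two kinds.

Informally, the mechanism is as follows. Suppose that $\mathbf U$ is omitted. For suitable parameters, the late failures push the fitted coefficient of $W$ to about $N$. The working model then compares early failures mainly with the few survivors who have $W=D$. These survivors have withstood a cumulative hazard of order $N$, so they are strongly selected for $Z=0$. The early failures have $Z=1$ half of the time. The partial likelihood reads this contrast as a large effect of $Z$.

## 5. Concluding Remarks

Under independent censoring, a Cox working model can exaggerate a bounded independent covariate by a factor of order $\ln(e/\pi)$, and by no more. Since $\pi$ is estimated by $d/n$, the relevant quantity is observable. The examples use extreme hazard ratios. They show what can be proved from independence and do not describe typical data.

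We have not found the value of $a^*(\pi)$ at a fixed $\pi$, or the leading constant for a fixed hazard ratio. We also do not know whether the logarithm is needed in Corollary 1, where every covariate and every coefficient obeys the same bounds. Covariate-dependent censoring is outside the scope of our upper bounds.

## Appendix

### Preliminary lemmas

Transforming time by the cumulative baseline hazard leaves (2) unchanged, so we take $\lambda_0\equiv1$. Let $\mu$ be the law of $\mathbf X$ and let $G(t)=\Pr(C\ge t)$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For a working coefficient $\boldsymbol\beta$, put
$$R(\mathbf x)=e^{\boldsymbol\beta_0^\top\mathbf x},\qquad f(t)=\int Re^{-tR}\,d\mu,\qquad r(t)=\int e^{\boldsymbol\beta^\top\mathbf x-tR(\mathbf x)}\,\mu(d\mathbf x).$$
Let $\Pr_*$ and $\mathrm E_*$ refer to the following law of a triple $(T,\mathbf X,\tilde{\mathbf X})$:
$$\frac{G(t)R(\mathbf x)e^{-tR(\mathbf x)}}{\pi}\cdot\frac{e^{\boldsymbol\beta^\top\tilde{\mathbf x}-tR(\tilde{\mathbf x})}}{r(t)}\;dt\,\mu(d\mathbf x)\,\mu(d\tilde{\mathbf x}). \tag{3}$$

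Here $(T,\mathbf X)$ describes an observed failure, and $\tilde{\mathbf X}$ is drawn from its risk set with the working weights. This reading of the weights as a conditional law is familiar; see, for example, [12]. The vectors $\mathbf X$ and $\tilde{\mathbf X}$ are independent given $T$, and
$$\nabla\mathcal L(\boldsymbol\beta)=\mathrm E_*(\mathbf X-\tilde{\mathbf X}),\qquad\nabla^2\mathcal L(\boldsymbol\beta)=-\mathrm E_*\{\operatorname{cov}_*(\tilde{\mathbf X}\mid T)\}. \tag{4}$$
At $\boldsymbol\beta=\boldsymbol\beta_0$ the two vectors have the same conditional law, so $\boldsymbol\beta_0$ maximizes $\mathcal L$. Define the working scores and the true cumulative hazards by
$$V=\boldsymbol\beta^\top\mathbf X,\qquad\tilde V=\boldsymbol\beta^\top\tilde{\mathbf X},\qquad\xi=TR(\mathbf X),\qquad\tilde\xi=TR(\tilde{\mathbf X}).$$

**Lemma 1.** *Suppose that finite concave functions on a Euclidean space converge pointwise to a finite function that tends to $-\infty$ at infinity. Then their maxima converge to its maximum, and their maximizers approach its compact set of maximizers.*

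**Lemma 2.** *Under (C1) and (C2), for every $\boldsymbol\beta$ we have $\mathrm E_*(V-\tilde V)_+\le\ln(1/\pi)+c_4$, where $c_4$ is an absolute constant.*

**Lemma 3.** *Under (C1) and (C2), $\mathrm E_*\xi\le1$. If $\boldsymbol\beta=\boldsymbol\beta_S^*$ for some $S$, then for an absolute constant $c_5$,*
$$\mathrm E_*\tilde\xi\le\tfrac12\ln(1/\pi)+c_5\ln\ln(e^2/\pi).$$

Lemma 3 is the main inequality. It needs no independence among the covariates.

Under (C3), let $\nu$ be the law of $X_j$ and put $b=\beta_{0j}$. For $z\ge0$, let $\psi(c,z)$ be the mean of the probability law proportional to $\exp(cx-ze^{bx})\nu(dx)$, and write $\psi(c)=\psi(c,0)$. Put $\zeta=\xi e^{-bX_j}$ and $\tilde\zeta=\tilde\xi e^{-b\tilde X_j}$.

**Lemma 4.** *Under (C1)–(C3), the following hold.*

*(i) For every $\boldsymbol\beta$, $\mathrm E_*X_j=\mathrm E_*\psi(b,\zeta)$ and $\mathrm E_*\tilde X_j=\mathrm E_*\psi(\beta_j,\tilde\zeta)$.*

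*(ii) We have $e^{-2K|c|}\le\psi'(c)\le K^2$. If $b\ge0$, then $\psi(c-zbe^{bK})\le\psi(c,z)\le\psi(c)$.*

*(iii) For $|b|\le1$, $\psi(c,z)=c-bz+O\{c^2+b^2(1+z)^2\}$, with a constant depending only on $K$.*

In Example 1, let $s$ have the equal mixture of the exponential laws with rates $1/\kappa$ and $\gamma/\kappa$. For $u,v\in\mathbb R$ and $\mathbf w\in\mathbb R^k$, put $w^\vee=\max(1,u,w_1,\dots,w_k)$ and
$$\Psi=\max\big\{v_++w^\vee-1,\ \ uD-1+\max(-s,\,v-\gamma s)\big\},$$
$$\Phi(u,v,\mathbf w)=A\Big\{\min(u,1)+\frac{\gamma v}{1+\gamma}-v_+\Big\}+\frac v2+\frac1k\sum_{i=1}^kw_i-\mathrm E\Psi. \tag{5}$$

**Lemma 5.** *In Example 1, let $N\to\infty$ with the other parameters fixed.*

*(i) The event probability is $\pi=\{A+1+o(1)\}e^{-N}$.*

*(ii) With the coordinates ordered as $(W,Z,\mathbf U)$, $(A+1)N^{-1}\mathcal L(Nu,Nv,N\mathbf w)\to\Phi(u,v,\mathbf w)$.*

*(iii) If $\gamma=1$ and $\boldsymbol\beta=(Nu_N,0,\mathbf 0)$ with $u_N\to1$, then*
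$$\liminf N^{-1}\mathrm E_*\tilde\xi\ge\frac{\mathrm E\{sI(s<D-1)\}}{A+1}.$$

Since $\pi$ is continuous in $N$, part (i) shows that every sufficiently small $\pi$ occurs, with $N\sim\ln(1/\pi)$.

### Proofs of the main results

**Proof of Theorem 1.** After changing the sign of $X_j$ if necessary, assume $b\ge0$. Write $b^*=\beta^*(j\mid S)$. Let $g(c)$ be the maximum of $\mathcal L$ over vectors supported on $S\cup\{j\}$ whose $j$th coordinate is $c$. The function $g$ is smooth and strictly concave, with maximizer $b^*$.

At $\boldsymbol\beta=\boldsymbol\beta_S^*$, formula (4) and Fubini's theorem give
$$g'(0)=\frac1\pi\,\mathrm E\Big[X_j\Big\{\delta-e^{\boldsymbol\beta^\top\mathbf X}\int_0^{\min(T,C)}\frac{f(t)}{r(t)}\,dt\Big\}\Big].$$
Represent $T$ as $\mathcal E/R(\mathbf X)$, where $\mathcal E$ is an independent standard exponential variable. Condition on $\mathcal E$, $C$ and the other covariates. If $b=0$, the expression in braces does not depend on $X_j$, so $g'(0)=0$ and $b^*=\Delta(j\mid S)=0$. If $b>0$, the expression is nondecreasing in $X_j$, and with positive probability it is strictly increasing. Hence $g'(0)>0$ and $b^*>0$.

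Now let $0<b\le B$ and take $\boldsymbol\beta=\boldsymbol\beta^*_{S\cup\{j\}}$. Put $y=be^{2BK}\tilde\xi$. The score equation and Lemma 4(i)–(ii) give
$$\mathrm E_*\psi(b^*-y)\le\mathrm E_*\tilde X_j=\mathrm E_*X_j\le\psi(b). \tag{6}$$
Suppose that $x=b^*-b>0$, and let $c_0=e^{-2K(B+1)}/2$. If $y\le x/2$, then $\psi(b^*-y)-\psi(b)\ge c_0\min(x,1)$. If $y>x/2$, the same difference is at least
$$-\min(K^2y,2K)\ge-4K^2(y/x)\min(x,1).$$
In both cases,
$$\psi(b^*-y)-\psi(b)\ge\min(x,1)\{c_0-(2c_0+4K^2)y/x\}.$$
By (6), $x\le(2+4K^2/c_0)\mathrm E_*y$. Lemma 3 now gives the bound on $b^*/b$.

Concavity gives $\Delta(j\mid S)\le b^*g'(0)$. At $\boldsymbol\beta=\boldsymbol\beta_S^*$, Lemma 4 gives
$$g'(0)=\mathrm E_*(X_j-\tilde X_j)\le\min\{2K,\ K^2b(1+e^{2BK}\mathrm E_*\tilde\xi)\}.$$
A second application of Lemma 3 completes the proof. □

**Proof of Theorem 2.** (i) By dominated convergence, $\mathcal L$ and its first two derivatives in $\boldsymbol\beta$ are jointly continuous in $(b,\boldsymbol\beta)$. By Lemma 1, $\boldsymbol\beta^*_{S\cup\{j\}}$ tends to its value at $b=0$. By Theorem 1, that value is $\boldsymbol\beta_S^*$, and $b^*=O(b)$.

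The variables $\zeta$ and $\tilde\zeta$ are at most a constant multiple of $T$, which has an exponential tail uniformly in small $b$. The score equation and Lemma 4(i) and (iii) therefore give
$$b^*-b\,\mathrm E_*\tilde\zeta=b-b\,\mathrm E_*\zeta+O(b^2).$$
It follows that $b^*/b$ tends to
$$a_S=1-\mathrm E_*\xi+\mathrm E_*\tilde\xi, \tag{7}$$
evaluated at $b=0$ and $\boldsymbol\beta=\boldsymbol\beta_S^*$. This expansion is in the spirit of [8], except that only one effect is small. By Lemma 3, $a_S\ge\mathrm E_*\tilde\xi>0$.

The quantity $-g''(c)$ is the Schur complement for coordinate $j$ in the $S\cup\{j\}$ block of $-\nabla^2\mathcal L$, evaluated at the profile maximizer. It is continuous at $(b,c)=(0,0)$ by Lemma 1. At that point, $\tilde X_j$ has law $\nu$ and is independent of $T$ and the other coordinates of $\tilde{\mathbf X}$. By (4), the complement there equals one. Thus
$$\Delta(j\mid S)=\{\tfrac12+o(1)\}b^{*2}=\{\tfrac12+o(1)\}a_S^2b^2 .$$
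When $S$ contains all the other indices, $b^*=b$. Hence $\Delta_0(j)\sim b^2/2$, which proves (i).

(ii) This follows from (7) and Lemma 3.

(iii) The upper bound follows from (ii). For the lower bound, use Example 1 with
$$\gamma=k=1,\qquad\kappa=D^{3/2},\qquad A=D(D-1)/\kappa,\qquad S=\{W\}.$$
The covariate $Z$ is now inactive and can be replaced by the prescribed $X_j$. By (5),
$$\Phi(u,0,\mathbf 0)=A\min(u,1)-\mathrm E\max(0,\,u-1,\,uD-1-s). \tag{8}$$
For $u<1$ its slope is at least $A-D\Pr(s<D-1)$. This is positive because $\Pr(s<D-1)<(D-1)/\kappa$. For $u>1$ its slope is at most $-1$. Lemmas 1 and 5(ii) show that the least false coefficient of $W$ is $\{1+o(1)\}N$. By (7) and Lemma 5(iii),
$$\liminf_{N\to\infty}\frac{a_S}{\ln(1/\pi)}\ge\frac1{A+1}\int_0^{D-1}\frac s\kappa e^{-s/\kappa}ds\ge\frac{e^{-(D-1)/\kappa}(D-1)^2}{2\{D(D-1)+\kappa\}}.$$
The last expression tends to $1/2$ as $D\to\infty$. □

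**Proof of Theorem 3.** In Example 1, choose $1<D<A<(1+\gamma)/2$. Then choose $\kappa$ so small that
$$\Pr(s\ge D-1)<\frac12-\frac A{1+\gamma}. \tag{9}$$
Bounding $\Psi$ below by its first entry gives
$$\Phi(u,v,\mathbf w)\le A\min(u,1)-\frac{|v|}2+1+\frac1k\sum_{i=1}^k(w_i-w^\vee). \tag{10}$$
On any coordinate subspace where some $w_i=0$, the right side tends to $-\infty$ at infinity and is at most $A+1-1/k$. Lemmas 1 and 5(ii) therefore apply to every model that omits some $U_i$. It suffices to compare maxima of $\Phi$.

*First step.* Formula (8) holds for all $\gamma$ and $k$. Since $A>D$, it is maximized at $u=1$, with value
$$\Phi_1=A-\mathrm E(D-1-s)_+>1 .$$
For $Z$ alone, $\Phi(0,v,\mathbf 0)\le-|v|/2\le0$. For $U_i$ alone, $\Phi=w_i/k-(w_i-1)_+\le1/k$. Hence $W$ has the largest increment for large $N$.

*Second step.* At $(u,v,\mathbf w)=(1,0,\mathbf 0)$, the right derivative of $\Psi$ in $v$ is $I(s\ge D-1)$ for $s>0$. The right derivative of $\Phi$ in $v$ is therefore
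$$\frac12-\frac A{1+\gamma}-\Pr(s\ge D-1),$$
which is positive by (9). Thus $\Phi_2=\max_{u,v}\Phi(u,v,\mathbf 0)>\Phi_1$. Neither $\Phi_1$ nor $\Phi_2$ depends on $k$.

Every maximizer defining $\Phi_2$ has $v>0$. Otherwise, join it to a point $(1,v_0,\mathbf 0)$ with $v_0>0$ and $\Phi>\Phi_1$. By concavity, this segment would meet $\{v=0\}$ at a value above $\Phi_1$, which is impossible.

For the model $\{W,U_i\}$, put $\Psi_0=\max(0,u-1,uD-1-s)$. Then
$$\Psi=\max(\Psi_0,w_i-1)\ge(1-1/k)\Psi_0+(w_i-1)/k,$$
and hence
$$\Phi\le A\min(u,1)+1/k-(1-1/k)\mathrm E\Psi_0 .$$
The right side is maximized at $u=1$, where it is at most $\Phi_1+D/k$. Choose $k\ge2$ with $D/k<\Phi_2-\Phi_1$. This proves (i). It also proves (ii), because $(A+1)\Delta(Z\mid\{W\})/N\to\Phi_2-\Phi_1$ and the maximizers form a compact subset of $\{v>0\}$.

*Importance.* By (4), the second derivative of $\mathcal L$ in the coefficient of $Z$ is at least $-1/4$. Since $\nabla\mathcal L(\boldsymbol\beta_0)=\mathbf 0$, setting that coefficient to zero costs at most $(\ln\gamma)^2/8$. This bounds $\Delta_0(Z)$.

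Finally, $\Phi(1,0,D,\dots,D)=A+1$, so $\liminf(A+1)\mathcal L(\boldsymbol\beta_0)/N\ge A+1$. Comparing with (10) gives $\liminf(A+1)\Delta_0(U_i)/N\ge1/k$. This proves (iii). □

**Proof of Corollary 2.** Fix a set of at most two covariates and a vector $\boldsymbol\beta$ supported on it. The covariates take finitely many values, and $\Pr(T\ge\tau)>0$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the at-risk proportions and Hoeffding's inequality to the remaining averages. They show that $\{\ell(\boldsymbol\beta)-\ell(\mathbf 0)\}/d$ is within any fixed tolerance of $\mathcal L(\boldsymbol\beta)$, except with probability exponentially small in $n$.

Both functions have a deterministic Lipschitz constant, so a finite grid extends this to compact sets. Concavity extends it to their maxima and maximizers.

The appended covariates are exchangeable, so only finitely many distinct distributions arise among these sets. Since $\ln p=o(n)$, a union bound makes the convergence simultaneous over all of them. By Theorem 1, the appended covariates have zero population increments. The EBIC penalty is $o(n)$, and $d/n\to\pi$ in probability. Theorem 3(i)–(ii) gives the result. □

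**Proof of Theorem 4.** Start from Example 1 with $k=\kappa=1$, without $Z$ and without censoring. Fix $D>\max\{9,\,4/(1-\gamma)\}$. Let $c^*$ be the least false coefficient of $W$ when it is fitted alone.

We first show that $c^*>N/2$ for large $N$. Take the working coefficient $N/2$. Comparison with the subjects who have $W=U=0$ gives
$$\Pr\nolimits_*(\tilde W=D\mid T=t)\le2e^{ND/2-t(e^{2ND}-1)},\qquad\Pr\nolimits_*(\tilde W=1\mid T=t)\le2Ne^{-N/2-t(e^{2N}-1)}.$$
The first bound is $o(\varepsilon)$ for $t\ge t_1=N^2e^{-2ND}$. The second is $o(1)$ for all $t$, and $o(\varepsilon)$ for $t\ge t_2=N^2e^{-2N}$. The events $\{W=1,U=0,T<t_1\}$ and $\{W=U=0,T<t_2\}$ have probability $o(\varepsilon)$. Hence
$$\Pr\nolimits_*(\tilde W>W)\le\Pr(U=1)+o(\varepsilon)=O(\varepsilon),\qquad\Pr\nolimits_*(W=1,\tilde W=0)\sim N\varepsilon .$$
The score $\mathrm E_*(W-\tilde W)$ is thus positive, and $c^*>N/2$.

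Now take the working coefficient $c^*$. The event
$$\{W=0,\ U=1,\ ND/4\le Te^{2ND}\le ND/3\}$$
has probability at least a constant multiple of $\varepsilon$. At such times, subjects with $W=D$ contribute at least $(2N)^{-1}e^{c^*D-N-ND/3}$ to $r(t)$, and all others together contribute at most $e^{c^*}$. The ratio is at least $(2N)^{-1}e^{N(D-9)/6}$, which diverges. On this event, therefore, $\tilde\xi\ge ND/4$ with conditional probability tending to one. Since $(1-\gamma)D/4>1$, we can fix $N$ so large that
$$\mathrm E_*e^{(1-\gamma)\tilde\xi}>M. \tag{11}$$

Add an independent Bernoulli$(q)$ covariate $Z$ with hazard ratio $\gamma$. Let $(c_q,b_q)$ be the least false value for $\{W,Z\}$. Theorem 1 gives $b_q<0$. With $\tilde\zeta=\tilde\xi\gamma^{-\tilde Z}$, the score equation $\Pr_*(\tilde Z=1)=q$ reads
$$\mathrm E_*\frac{e^{b_q+(1-\gamma)\tilde\zeta}}{1-q+qe^{b_q+(1-\gamma)\tilde\zeta}}=1 .$$

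Suppose that $e^{b_q}\ge1/M$ along a sequence $q\to0$. Then $b_q$ is bounded, so $c\mapsto\mathcal L(c,b_q,0)$ converges pointwise to the criterion of the model without $Z$. Lemma 1 gives $c_q\to c^*$. The density of $(T,\tilde W,\tilde U)$ thus converges pointwise to the one used in (11). Fatou's lemma gives $1\ge M^{-1}\mathrm E_*e^{(1-\gamma)\tilde\xi}$ under that limiting law, which contradicts (11). □

### Proofs of the lemmas

**Proof of Lemma 1.** Pointwise convergence of finite concave functions to a finite limit is uniform on compact sets [13, Theorem 10.8]. Choose a ball centered at the origin on whose boundary the limit is below its value at the origin. Eventually the same holds for the approximating functions, and concavity confines their maximizers to the ball. Uniform convergence on the ball gives both claims. □

**Proof of Lemma 2.** For each integer $i$, let $B_i=\{\mathbf x:i\le\boldsymbol\beta^\top\mathbf x<i+1\}$. Put
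$$\mu_i=\mu(B_i),\qquad\pi_i(t)=\Pr(\mathbf X\in B_i,\ \delta=1,\ T\ge t).$$
We have $r(t)\ge e^i\pi_i(t)$. Since $\min(1,x)\le\sqrt x$, whenever $\pi_i(t)>0$,
$$\Pr\nolimits_*(\tilde{\mathbf X}\in B_{i-z}\mid T=t)\le\{e^{1-z}\mu_{i-z}/\pi_i(t)\}^{1/2}.$$
Integration against $-d\pi_i(t)/\pi$ gives
$$\Pr\nolimits_*(\mathbf X\in B_i,\ \tilde{\mathbf X}\in B_{i-z})\le2\pi^{-1}e^{(1-z)/2}\{\mu_{i-z}\pi_i(0)\}^{1/2}.$$
Now $\sum_i\mu_i=1$ and $\sum_i\pi_i(0)=\pi$. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_*(\lfloor V\rfloor-\lfloor\tilde V\rfloor=z)\le2\exp[\{1+\ln(1/\pi)-z\}/2].$$
This bound decays geometrically beyond $\ln(1/\pi)$. Since $V-\tilde V<\lfloor V\rfloor-\lfloor\tilde V\rfloor+1$, the lemma follows. □

**Proof of Lemma 3.** For fixed $R$ and any cutoff $c$,
$$\int_0^c(1-tR)Re^{-tR}dt=cRe^{-cR}\ge0 .$$
Averaging over $\mathbf X$ and $C$ gives $\mathrm E_*\xi\le1$.

Now let $\boldsymbol\beta=\boldsymbol\beta_S^*$. Put
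$$m(t)=\mathrm E_*(\tilde\xi\mid T=t),\qquad\bar m=\mathrm E_*\tilde\xi,\qquad L=\ln(1+\bar m).$$
These are finite by (C1). Define the working hazard on the log-time scale by
$$h(t,\mathbf x)=tf(t)e^{\boldsymbol\beta^\top\mathbf x}/r(t),$$
and write $h=h(T,\mathbf X)$ and $\tilde h=h(T,\tilde{\mathbf X})$. Integrating in (3) gives
$$\mathrm E_*h=\pi^{-1}\int G(t)f(t)m(t)\,dt=\bar m .$$
Let $J=\mathrm E_*\{I(\tilde\xi>1)(\ln h)_-\}$. We bound $\bar m+J$ from above and then show that $J$ is nearly as large as $\bar m$. This is the source of the factor $1/2$.

*Step 1: an upper bound for $\bar m+J$.* The pair $(T,\tilde{\mathbf X})$ has density $G(t)h(t,\mathbf x)e^{-tR(\mathbf x)}/(\pi t)$ with respect to $dt\,d\mu$. Hence $F=I(\tilde\xi>1)e^{\tilde\xi}/(\tilde\xi\tilde h)$ satisfies
$$\mathrm E_*F=\frac1\pi\int\!\!\int_{1/R}^\infty\frac{G(t)}{t^2R}\,dt\,d\mu\le\frac1\pi\int G(1/R)\,d\mu\le2 .$$
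The last inequality uses $\pi\ge(1-e^{-1})\int G(1/R)\,d\mu$.

On $\{\tilde\xi>1\}$ we have $\tilde\xi=\ln F+\ln\tilde\xi+\ln h+\tilde V-V$, and therefore
$$\tilde\xi+(\ln h)_-\le F+\ln(1+\tilde\xi)+\ln(1+h)+(\tilde V-V)_+ .$$
The score equations give $\mathrm E_*(V-\tilde V)=0$. Thus Lemma 2 also bounds $\mathrm E_*(\tilde V-V)_+$. By Jensen's inequality,
$$\bar m+J\le\ln(1/\pi)+c_4+3+2L. \tag{12}$$

*Step 2: differential inequalities.* Let a dot denote $t\,\partial/\partial t$. Suppose that $\phi(t,\mathbf x)\ge0$ is locally absolutely continuous in $t$, that $t\phi\to0$ as $t\to0$, and that $\phi$ and $\dot\phi$ are integrable under (3). Then
$$\mathrm E_*\{\phi(T,\mathbf X)+\dot\phi(T,\mathbf X)\}\ge0. \tag{13}$$
Indeed, for fixed $\mathbf x$ the function $G(t)Re^{-tR}$ decreases to zero, so it is a mixture of indicators of intervals $[0,c]$. On each such interval, $\phi+\dot\phi$ integrates to $c\,\phi(c,\mathbf x)\ge0$. By (C1), the functions used below and their dot derivatives grow at most logarithmically at zero and polynomially at infinity. They therefore meet these requirements.

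For a Lipschitz function $\varphi$, differentiating the conditional law in (3) gives, for almost every $t$,
$$t\frac{d}{dt}\mathrm E_*\{\varphi(\tilde\xi)\mid T=t\}=\mathrm E_*\{\tilde\xi\varphi'(\tilde\xi)\mid T=t\}-\operatorname{cov}_*\{\varphi(\tilde\xi),\tilde\xi\mid T=t\}.$$
With $\varphi(x)=x$, this gives $\dot m=m-\sigma^2$, where $\sigma^2(t)=\operatorname{var}_*(\tilde\xi\mid T=t)$.

Next take $\varphi(x)=(1-1/x)_+$, and let $\chi(t)=\mathrm E_*\{\varphi(\tilde\xi)\mid T=t\}\in[0,1]$. This $\varphi$ is nondecreasing, and $\varphi(x)+x\varphi'(x)=I(x>1)$ for $x\ne1$. Hence
$$\chi+\dot\chi\le\Pr\nolimits_*(\tilde\xi>1\mid T=t). \tag{14}$$

Finally, put $y=\ln h-\ln(1+m)-L$. The dot derivative of $\ln h$ is $1-\mathrm E_*(\xi\mid T=t)+m$. Since $\dot m\le m$,
$$\dot y\ge m-\mathrm E_*(\xi\mid T=t). \tag{15}$$

*Step 3: a lower bound for $J$.* We use the decomposition
$$m\le\chi mI(y<0)+mI(y\ge0)+(1-\chi)m. \tag{16}$$

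For the first term, apply (13) to $\phi=\chi y_-$. By (14) and the conditional independence of $\mathbf X$ and $\tilde{\mathbf X}$,
$$\mathrm E_*\{\chi\dot yI(y<0)\}\le\mathrm E_*\{(\chi+\dot\chi)y_-\}\le\mathrm E_*\{I(\tilde\xi>1)y_-\}\le J+2L .$$
By (15) and $\mathrm E_*\xi\le1$, the first term in (16) has mean at most $J+2L+1$.

On $\{y\ge0\}$ we have $m\le h/(1+\bar m)$. The second term therefore has mean at most one.

For the third term, Chebyshev's inequality gives
$$1-\chi=\mathrm E_*\{\min(1,1/\tilde\xi)\mid T=t\}\le2/m+4\sigma^2/m^2 .$$
Treating $m<1$ separately, we obtain $(1-\chi)m\le2+8\sigma^2/(1+m)$. Also $\sigma^2/(1+m)\le1-\dot m/(1+m)$. Applying (13) to $\phi=\ln(1+m)$ shows that $\mathrm E_*\{\sigma^2/(1+m)\}\le1+L$. The third term thus has mean at most $10+8L$.

Altogether, $\bar m\le J+12+10L$. Combining this with (12) gives
$$2\bar m\le\ln(1/\pi)+c_4+15+12\ln(1+\bar m).$$
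Since $12\ln(1+x)\le x+O(1)$, we first obtain $\bar m\le\ln(1/\pi)+O(1)$. Substituting this into the logarithm proves the lemma. □

**Proof of Lemma 4.** (i) The variable $\zeta$ is a function of $T$ and the other coordinates of $\mathbf X$. By (3) and (C3), the conditional law of $X_j$ given these is proportional to $\exp(bx-\zeta e^{bx})\nu(dx)$. The same argument applies to $\tilde X_j$, with the exponent $\beta_jx-\tilde\zeta e^{bx}$.

(ii) The derivative $\psi'(c)$ is a variance under a law on $[-K,K]$ whose density with respect to $\nu$ is at least $e^{-2K|c|}$. This gives the bounds on $\psi'$. For $b\ge0$, the function $-ze^{bx}$ is nonincreasing, and $-ze^{bx}+zbe^{bK}x$ is nondecreasing on $[-K,K]$. Tilting by a nondecreasing function cannot lower the mean, which gives the other two inequalities.

(iii) Let $\phi(x)=cx-z(e^{bx}-1)$, and consider the mean of the law proportional to $e^{t\phi}d\nu$ for $0\le t\le1$. At $t=0$ the mean is zero, and its derivative is $\int x\phi\,d\nu=c-bz+O(b^2z)$. Its second derivative is a third joint cumulant, bounded by $8K\sup_{|x|\le K}\phi(x)^2$. Taylor's theorem gives the claim. □

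**Proof of Lemma 5.** (i) A late failure has probability $\{A+o(1)\}\varepsilon$. Given a late failure, the conditional probability of $Z=1$ tends to $\gamma/(1+\gamma)$, and $T/\tau$ tends in total variation to the uniform law on $(0,1)$.

An early failure has probability $\{1+o(1)\}\varepsilon$, since $\tau e^{2ND}/(\kappa N)\to\infty$. Given an early failure, the index $i$ with $U_i=1$ is uniform and the conditional probability of $Z=1$ tends to $1/2$. Moreover, $Te^{2ND}/N$ tends in total variation to $s$.

The remaining failures have probability $o(\varepsilon)$. Indeed, $W=D$ has probability $\varepsilon/N$. Two or more of $W,U_1,\dots,U_k$ are nonzero with probability $O(N\varepsilon^2)$. A subject for whom all of them are zero fails with probability at most $\gamma\tau$.

(ii) Uniformly on $[0,\tau]$, $\Pr(T\ge t)\to1$. The function $r(t)$ is a sum over finitely many covariate values, so the limit of $N^{-1}\ln r(t)$ is the largest of their exponents. The table gives the largest exponent in each group, for fixed $s>0$ and $x\in(0,1)$.

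| Group | Early time $t=Nse^{-2ND}$ | Late time $t=x\tau$ |
|---|---|---|
| $W\le1,\ \mathbf U=\mathbf 0$ | $v_++(u-1)_+$ | $v_++(u-1)_+$ |
| $W=0$, only $U_i=1$ | $v_++w_i-1$ | $-\infty$ |
| $W=D,\ \mathbf U=\mathbf 0$ | $uD-1+\max(-s,v-\gamma s)$ | $-\infty$ |
| Two or more of $W,U_1,\dots,U_k$ nonzero | $-\infty$ | $-\infty$ |

The finite entries in the first two rows have $tR=O(1)$. The finite entry in the third row has $tR=N\gamma^Zs$. In every entry marked $-\infty$, $tR/N\to\infty$.

The integrand in (2), divided by $N$, is uniformly bounded. We may therefore average its limit over late and early failures, with weights $A/(A+1)$ and $1/(A+1)$. This gives (5).

(iii) At an early time with $s<D-1$, the third row has exponent $D-1-s>0$, and all other exponents are at most zero. With conditional probability tending to one, $\tilde W=D$ and $\tilde{\mathbf U}=\mathbf 0$, so that $\tilde\xi=Ns$. Fatou's lemma completes the proof. □
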